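\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Two Limits of the Parisi Formula for Constrained Copies of Spherical Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ko expressed the free energy of constrained copies of an even spherical spin glass as an infimum over matrix paths with any finite number of steps. We show that evenness cannot be dropped and that the number of steps cannot be bounded. First, for every mixture that is not convex on $[-1,1]$, the formula fails for two copies with a suitable overlap and fields. In zero field and at high temperature, it holds for two or more copies exactly when the lowest even degree is at most $2p_0-2$, where $p_0$ is the lowest degree. Second, take any even mixture other than the $2$-spin model, in any field above the threshold for topological triviality. One copy is then replica symmetric. We prove that at low temperature, two copies with overlap $u$ near $1$ pass from replica symmetry to full replica symmetry breaking as $u$ falls below a threshold $u_c$. We construct the optimal path and show that the error of the best $r$-step path is of exact order $\beta(u_c-u)^5r^{-4}$.
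\end{abstract}

\maketitle

\section{Introduction}

In \cite{Ko}, Ko computed the free energy of several copies of a spherical spin glass whose mutual overlaps are prescribed, by showing that the bound of Panchenko and Talagrand \cite{PT} is exact. The answer is an infimum over monotone matrix paths with $r$ steps and over all $r$, and it is proved for mixtures of even $p$-spin interactions. For one copy it is the formula of Crisanti and Sommers \cite{CS}, established in \cite{Tal}.

The case of one copy suggests two improvements. Evenness can be removed \cite{ChenASS}. Moreover, few steps are needed in the standard examples: one for pure models, and none in a strong field. The purpose of this paper is to show that both improvements break down for two copies, and to determine for which mixtures they do.

Evenness enters \cite{Ko,PT} through the convexity of the covariance $\xi$ on $[-1,1]$. Convexity also underlies the bound for two Ising copies in \cite{ChenGT}. We prove that it is necessary for the spherical formula to hold for all constraints and fields. The closest earlier result is Mourrat's observation that direct extensions of the Parisi formula fail for the bipartite model \cite[Section 6]{Mou}. Our counterexamples consist of identical copies of a model that does satisfy the Parisi formula. H.-B. Chen \cite{HBChen} has recently studied the free energy of spherical vector spin glasses without convexity. We do not use his results.

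As for the number of steps, constrained copies of the $2$-spin model are replica symmetric \cite{AZ,BFK}. Auffinger and Zhou \cite{AZ} gave an example of full replica symmetry breaking (RSB) for the mixture $\cosh t-1$, where one copy already has full RSB at low temperature. We prove that two copies of \emph{every} non-quadratic even mixture have a full RSB phase. It occurs at low temperature, for overlaps near $1$, in any field above the threshold at which the Hamiltonian is left with only two critical points \cite{Fyo,BCNS}. Heuristically, if the copies are $s\pm d$, then the field pins $s$ and the energy is even in $d$. Hence $d$ sees a $2+4$ model with a weak quartic term, and such models have full RSB \cite{CL}.

Our main tool is a duality between the Parisi and Crisanti--Sommers functionals. Their critical points were related in \cite{Tal,Ko2}. The underlying convex structure was identified for multi-species models in \cite{CIM}, and a related convexity statement for vector spins is in \cite{HBChen}. We prove the versions we need. The differential equation for our path is of the type found in \cite{HS}, and the exponent $4$ was observed numerically for the Sherrington--Kirkpatrick model in \cite{OS}.

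\section{Model Description}

Let $\xi(t)=\sum_{p\ge2}c_pt^p$ be nonzero, with $c_p\geq0$ and $\sum_p2^pc_p<\infty$. Let $H_N$ be the centered Gaussian process on the sphere $S_N\subset\R^N$ of radius $\sqrt N$ with covariance $N\xi(\sigma\cdot\sigma'/N)$, and let $\lambda_N$ be the uniform probability measure on $S_N$. For $\sigma^1,\sigma^2\in S_N^n$, the overlap matrix is $R_{1,2}=(\sigma^1(j)\cdot\sigma^2(j')/N)_{j,j'\le n}$.

Fix a positive definite $n\times n$ matrix $Q$ with unit diagonal, and let $Q_N^\epsilon=\{\sigma^1\in S_N^n:\|R_{1,1}-Q\|_\infty\le\epsilon\}$. For $\beta>0$ and $h\in\R^n$, set
\[
F_N^\epsilon=\frac1N\E\log\int_{Q_N^\epsilon}\exp\sum_{j\le n}\Big(\beta H_N(\sigma(j))+h_j\sum_{i\le N}\sigma_i(j)\Big)\,d\lambda_N^n(\sigma).
\]
We write $\underline F=\lim_{\epsilon\to0}\liminf_NF_N^\epsilon$ and $\overline F=\lim_{\epsilon\to0}\limsup_NF_N^\epsilon$, and $F$ when the two agree.

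For matrices, $|U|$ is the determinant, and $\la\cdot,\cdot\ra$ and $\|\cdot\|$ are the Frobenius product and norm. Put
\[
\Xi(U)=\beta^2\sum_{j,j'}\xi(U_{jj'}),\qquad \Theta(U)=\la\nabla\Xi(U),U\ra-\Xi(U).
\]
By the Schur product theorem, $\nabla\Xi$ is nonnegative and monotone on positive semidefinite matrices. Let $\Pi_r$ be the set of paths with $\pi=Q_k$ on $(x_{k-1},x_k]$, where
\[
0=x_{-1}<x_0<\dots<x_m=1,\qquad 0\le Q_0\le\dots\le Q_m\le Q,\qquad m\le r.
\]
Given $\Lambda_0>0$, let $\Gamma_k=\nabla\Xi(Q_k)$ and $\Lambda_{k+1}=\Lambda_k+x_k(\Gamma_{k+1}-\Gamma_k)$, and define
\begin{align*}
2\cP(\Lambda_0,\pi)&=\la\Lambda_m-\Gamma_m,Q\ra-n-\log|\Lambda_m|+\la\Lambda_0^{-1},hh^\T+\Gamma_0\ra\\
&\quad+\sum_{k<m}\frac1{x_k}\log\frac{|\Lambda_{k+1}|}{|\Lambda_k|}+\Xi(Q)+\int_0^1\Theta(\pi)\,dx.
\end{align*}
Let $F_r=\inf\{\cP(\Lambda_0,\pi):\Lambda_0>0,\ \pi\in\Pi_r\}$ and $F_\infty=\inf_rF_r$.

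When $Q_0=0$ and $Q_m=Q$, this is the functional of \cite{Ko}. It extends continuously to $0\le x_0\le\dots\le x_m=1$, and it does not change when an empty interval is deleted or equal values are merged. Thus $F_\infty$ is the infimum in \cite[Theorem 2.1]{Ko}, which states that
\begin{equation}\label{eq:ko}
F=F_\infty\quad\text{if $\xi$ is even.}
\end{equation}

\subsection{The Limits of the Formula}

We begin with mixtures that contain odd terms.

\begin{theo}\label{th:convex}
Let $n=2$ and $Q_{12}=u\in(-1,1)$. Suppose that $\xi''(t)<0$ for some $t\in(\frac{u-1}2,0)$. Then there is $h\in\R^2$ such that $F_\infty\le F_0<\underline F$ for all sufficiently small $\beta>0$.
\end{theo}

Since $\xi''\ge0$ on $[0,1]$, every $\xi$ that is not convex on $[-1,1]$ satisfies this hypothesis for some $u$. In zero field the criterion is different. Let $p_0$ be the smallest $p$ with $c_p>0$, and let $p_1$ be the smallest even one, with $p_1=\infty$ if there is none.

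\begin{theo}\label{th:zero}
Let $n\ge2$ and $h=0$.
\begin{enumerate}
\item For every $Q$ and all $\beta>0$ small enough depending on $\xi$ and $Q$, we have $F_\infty=F$ if $p_1\le2p_0-2$, and $F_\infty<F$ if $p_1>2p_0-2$.
\item If $\xi(t)=t^p$ with $p\ge3$ odd and $Q=I$, then $F_\infty<\overline F$ for every $\beta>0$.
\end{enumerate}
\end{theo}

For example, in zero field and at high temperature the formula is true for $t^3+t^4$ and false for $t^3+t^6$. We now return to even mixtures.

\begin{theo}\label{th:frsb}
Let $\xi$ be even and not a multiple of $t^2$, and let $\eta^2>\xi''(1)-\xi'(1)$. Take $n=2$, $Q_{12}=u$ and $h=\beta\eta(1,1)$. There are $L,\beta_0<\infty$ and $u_0<1$, depending only on $\xi$ and $\eta$, with the following property. For $\beta\ge\beta_0$ there is a threshold
\[
u_c=1-\frac1{\beta\sqrt{\xi''(1)}}+O(\beta^{-2})\in(u_0,1)
\]
such that, for all $u\in[u_0,1)$ and $r\ge0$,
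\begin{equation}\label{eq:main}
\frac{\beta\,(u_c-u)_+^5}{L\,(r+1)^4}\le F_r-F\le\frac{L\,\beta\,(u_c-u)_+^5}{(r+1)^4}.
\end{equation}
As $r\to\infty$, any minimizing paths in $\Pi_r$ converge in $L^1$ to a path $\pi_*$. For $u\ge u_c$ this path is constant. For $u<u_c$ it is continuous, strictly increasing on $(0,x_*]$ and constant on $[x_*,1]$, where $0<x_*<1$.
\end{theo}

\noindent\textbf{Remark.} If $\xi=c_2t^2$, then $F=F_0$ for all $n,Q,\beta,h$ (see the end of Section~\ref{sec:cs}). So among even mixtures, the infimum in \eqref{eq:ko} is attained at a finite $r$ for all parameters if and only if $\xi$ is quadratic.

\smallskip
\noindent\textbf{Remark.} In Theorem~\ref{th:frsb} a single copy is replica symmetric at every temperature (see the same place). If $F^{(1)}$ is its free energy, then $2F^{(1)}-F$ is the quenched exponential cost for two Gibbs samples to have overlap $u$. This cost is therefore given by a full RSB path inside a replica symmetric phase.

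\subsection{Outline of the Paper}
Section~\ref{sec:cs} contains the duality and the optimality conditions for step paths. Theorems~\ref{th:convex} and~\ref{th:zero} are proved in Section~\ref{sec:odd}. The rest of the paper proves Theorem~\ref{th:frsb}. We show in Section~\ref{sec:sym} that optimal step paths treat the two copies symmetrically, construct $\pi_*$ in Section~\ref{sec:path}, and prove \eqref{eq:main} in Section~\ref{sec:rate}.

\section{The Crisanti--Sommers Functional}\label{sec:cs}

A path $\rho\in\Pi_r$ with values $P_0\le\dots\le P_m$ is called \emph{admissible} if $P_m<Q$. In that case put $D_k=Q-x_kP_k-\int_{x_k}^1\rho\,dx$, so that $D_m=Q-P_m$ and $D_k-D_{k+1}=x_k(P_{k+1}-P_k)$. Define
\begin{align*}
S(\rho)&=\la P_0,D_0^{-1}\ra+\sum_{k<m}\frac1{x_k}\log\frac{|D_k|}{|D_{k+1}|}+\log|D_m|,\\
2\cC(\rho)&=\Xi(Q)-\int_0^1\Xi(\rho)\,dx+h^\T D_0h+S(\rho).
\end{align*}
We also set $\cB(P,U)=\Xi(P)-\Xi(U)-\la\nabla\Xi(U),P-U\ra$. The next two lemmas do not require $\xi$ to be even.

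\begin{lem}\label{lem:dual}
For every $\pi\in\Pi_r$,
\[
\min_{\Lambda_0>0}\cP(\Lambda_0,\pi)=\min_\rho\Big(\cC(\rho)+\frac12\int_0^1\cB(\rho,\pi)\,dx\Big),
\]
where $\rho$ ranges over admissible paths with the same sequence $(x_k)$ as $\pi$.
\end{lem}

\begin{proof}
We have
\[
\frac{\la\Lambda_k,D_k\ra-\la\Lambda_{k+1},D_{k+1}\ra}{x_k}=\la\Lambda_k,P_{k+1}-P_k\ra-\la\Gamma_{k+1}-\Gamma_k,D_{k+1}\ra.
\]
Summing by parts gives
\[
\la\Lambda_m-\Gamma_m,Q\ra+\int_0^1\la\nabla\Xi(\pi),\rho\ra=\la\Lambda_m,D_m\ra+\la\Lambda_0,P_0\ra-\la\Gamma_0,D_0\ra+\sum_{k<m}\frac{\la\Lambda_k,D_k\ra-\la\Lambda_{k+1},D_{k+1}\ra}{x_k}.
\]
Hence, with $\kappa_k=\la\Lambda_k,D_k\ra-n-\log|\Lambda_kD_k|\ge0$,
\begin{equation}\label{eq:id}
2\cP-2\cC(\rho)-\int_0^1\cB(\rho,\pi)=\kappa_m+\sum_{k<m}\frac{\kappa_k-\kappa_{k+1}}{x_k}+\la\Lambda_0-D_0^{-1},P_0\ra+\la\Lambda_0^{-1}-D_0,hh^\T+\Gamma_0\ra.
\end{equation}
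Given $\rho$, take $\Lambda_0=D_0^{-1}$. The right side becomes $-\sum_{k=1}^m(x_{k-1}^{-1}-x_k^{-1})\kappa_k\le0$, which proves one inequality.

For the other, note that
\begin{equation}\label{eq:coercive}
2\cP(\Lambda_0,\pi)\ge\la\Lambda_0,Q\ra-\log|\Lambda_0|-\text{const}
\end{equation}
uniformly in $\pi$, so a minimizer $\Lambda_0$ exists. Define $\rho$ by
\begin{equation}\label{eq:rho}
P_0=\Lambda_0^{-1}(hh^\T+\Gamma_0)\Lambda_0^{-1},\qquad P_{k+1}-P_k=(\Lambda_k^{-1}-\Lambda_{k+1}^{-1})/x_k.
\end{equation}
The critical point equation in $\Lambda_0$ reads $Q-P_m=\Lambda_m^{-1}$. Thus $\rho$ is admissible, $D_k=\Lambda_k^{-1}$ for all $k$, and \eqref{eq:id} vanishes.
\end{proof}

\begin{lem}\label{lem:convex}
Let $\rho_t=\rho+tX$ be admissible paths with a common sequence $(x_k)$, and let $D_0$ correspond to $\rho_t$. Then
\[
\frac{d^2}{dt^2}S(\rho_t)\ge\int_0^1\tr(D_0^{-1}XD_0^{-1}X)\,dx.
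\]
\end{lem}

\begin{proof}
Let $X_k$ be the values of $X$. Put $Z_k=\int_{x_k}^1X\,dx$ and $Y_k=-\frac d{dt}D_k$, so that $Y_k=x_kX_k+Z_k=x_{k-1}X_k+Z_{k-1}$. Write $(Y,Y')_0=\tr(D_0^{-1}YD_0^{-1}Y')$, with norm $\|\cdot\|_0$. We differentiate twice, drop the nonnegative term $2\tr(P_0D_0^{-1}Y_0D_0^{-1}Y_0D_0^{-1})$, and use $D_k\le D_0$. This gives
\[
S''\ge2(X_0,Y_0)_0-\frac{\|Y_0\|_0^2}{x_0}+\sum_{k=1}^m\Big(\frac1{x_{k-1}}-\frac1{x_k}\Big)\|Y_k\|_0^2.
\]
The first two terms add up to $x_0\|X_0\|_0^2-\|Z_0\|_0^2/x_0$. The $k$th summand equals
\[
(x_k-x_{k-1})\|X_k\|_0^2+\|Z_{k-1}\|_0^2/x_{k-1}-\|Z_k\|_0^2/x_k.
\]
The terms with $Z_k$ telescope, and $Z_m=0$.
\end{proof}

\begin{lem}\label{lem:opt}
Let $\xi$ be even. Then $F_r$ is attained and equals the minimum of $\cC$ over admissible paths in $\Pi_r$. Let $(\Lambda_0,\pi)$ be a minimizer, written with distinct values $Q_0,\dots,Q_m$.
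\begin{enumerate}
\item The path $\pi$ is admissible, $\cC(\pi)=F_r$, $\Lambda_k=D_k^{-1}$ and $Q_0=D_0(hh^\T+\Gamma_0)D_0$.
\item For $k<m$, let $\Delta=Q_{k+1}-Q_k$, let $\mu_i\in[0,1/x_k)$ be the eigenvalues of $\Lambda_k\Delta$, and put
\[
\chi(t)=\frac{d^2}{dt^2}\Xi(Q_k+t\Delta),\qquad\psi(t)=\sum_i\frac{\mu_i^2}{(1-tx_k\mu_i)^2}.
\]
Then $\int_0^1(\chi-\psi)\,dt=\int_0^1t(\chi-\psi)\,dt=0$.
\item If $m=0<r$, then $(w^\T\Lambda_0w)^2\ge\beta^2\sum_{j,j'}\xi''((Q_0)_{jj'})w_j^2w_{j'}^2$ for all $w\in\R^n$.
\end{enumerate}
\end{lem}

\begin{proof}
A minimizer exists by \eqref{eq:coercive} and compactness, after empty intervals are deleted. Lemma~\ref{lem:dual} gives $F_r\le\cC(\rho)$ for every admissible $\rho\in\Pi_r$. For the path \eqref{eq:rho} we also have $F_r=\cC(\rho)+\frac12\int\cB(\rho,\pi)$. Since $\Xi$ is strictly convex, this forces $\rho=\pi$, and (1) follows.

For (2), let $G=\Gamma_{k+1}-\Gamma_k=(D_{k+1}^{-1}-D_k^{-1})/x_k$. Then $\int\chi=\la G,\Delta\ra=\sum_i\mu_i^2/(1-x_k\mu_i)=\int\psi$. Next we vary $x_k$ with $\Lambda_{k+1},\dots,\Lambda_m$ fixed, so that $\Lambda_0,\dots,\Lambda_k$ move with velocity $-G$. By \eqref{eq:rho}, the vanishing of the derivative of $\cP$ reads
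\[
\Theta(Q_{k+1})-\Theta(Q_k)-\la Q_k,G\ra=\frac1{x_k^2}\sum_i\Big(\frac{x_k\mu_i}{1-x_k\mu_i}+\log(1-x_k\mu_i)\Big).
\]
The two sides are $\int t\chi$ and $\int t\psi$.

For (3), replace $Q_0$ by $Q_0+\Delta$ on $(1-s,1]$, where $\Delta\ge0$ is small. By (1), the derivative of $2\cC$ at $s=0$ is
\[
-\cB(Q_0+\Delta,Q_0)-\la\Lambda_0,\Delta\ra-\log|I-\Lambda_0\Delta|,
\]
and it must be nonnegative. Take $\Delta=tww^\T$ and let $t\to0$.
\end{proof}

\noindent\textbf{Remark.} If $\xi$ is quadratic, then $\chi$ is constant and $\psi$ is strictly increasing. This contradicts (2) unless $m=0$. So $F=F_0$, in agreement with the TAP computation of \cite{BFK}. If $n=1$, $h=\beta\eta$ and $m\ge1$, then (1) gives
\[
\beta^2\big(\eta^2+\xi'(Q_0)\big)=\frac{Q_0}{D_0^2},\qquad \beta^2\big(\eta^2+\xi'(Q_1)\big)=\frac{Q_0}{D_0^2}+\frac{Q_1-Q_0}{D_0D_1}\ge\frac{Q_1}{D_0^2}.
\]
This is impossible when $\eta^2>\xi''(1)-\xi'(1)$, because $s\xi''(s)-\xi'(s)$ is nondecreasing and therefore
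\begin{equation}\label{eq:mono}
s\mapsto s/(\eta^2+\xi'(s))\ \text{ is strictly increasing on }[0,1].
\end{equation}

\section{Odd Spins --- Failure of the Upper Bound}\label{sec:odd}

We use two standard facts. First, $\frac1N\log\lambda_N^n(Q_N^\epsilon)$ tends to $\frac12\log|Q|$ as $N\to\infty$ and then $\epsilon\to0$ \cite[Lemma 3.2]{BFK}. Second, a coordinate $\zeta$ of a uniform unit vector in $\R^N$ satisfies $\E e^{N\zeta^2/4}\le\sqrt2$. We write $\mathcal H(\sigma)=\beta\sum_jH_N(\sigma(j))$, which has covariance $N\Xi(R_{1,2})$.

\begin{proof}[Proof of Theorem~\ref{th:convex}]
Let $z=\sqrt{-t}\,(1,-1)$ and $P=zz^\T$. Since $-2t<1-u$, we have $P<Q$. Take $h=(Q-P)^{-1}z$. For the constant path $P$,
\[
\cC(P)=\tfrac12\big(\Xi(Q)-\Xi(P)\big)+h\cdot z+\tfrac12\log|Q-P|.
\]

\textit{Step 1:} We bound $F_0$ from above. Let $U$ be $P$ with its off-diagonal entries changed from $t$ to $t+s$. For a small fixed $s>0$ we have $0\le U\le Q$ and
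\[
\cB(P,U)=2\beta^2\big(\xi(t)-\xi(t+s)+s\xi'(t+s)\big)<0.
\]
By Lemma~\ref{lem:dual}, $F_0\le\cC(P)-c\beta^2$, where $c>0$ does not depend on $\beta$.

\textit{Step 2:} We show that $\underline F\ge\cC(P)-L\beta^3$, where $L$ does not depend on $\beta$. Let $\Omega$ be the set of $\sigma\in Q_N^\epsilon$ with $|\frac1N\sum_i\sigma_i(j)-z_j|\le\epsilon$ for $j=1,2$. View $\mathbf 1=(1,\dots,1)$ as a third copy. By rotation invariance and the first fact, $\Omega$ has exponential volume $\frac12\log|Q-P|$. On $\Omega$ the field contributes $N(h\cdot z+O(\epsilon))$ to the exponent.

Let $\nu$ be $\lambda_N^2$ conditioned on $\Omega$. On $\Omega^2$ we have $R_{1,2}=P+\tilde R+O(\epsilon)$, where $\tilde R$ is the overlap matrix of the components orthogonal to $\mathbf 1$. The measure $\nu$ is invariant under rotations that fix $\mathbf 1$. So the second fact and H\"older's inequality give $\int e^{N\|\tilde R\|^2/20}d\nu^{\otimes2}\le2$ for $N\ge5$.

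For $s\in[0,1]$, let $\la\cdot\ra_s$ be the average under $G_s\propto e^{\sqrt s\,\mathcal H}d\nu$. By Jensen's inequality and Gaussian integration by parts, the expected relative entropy of $G_s$ with respect to $\nu$ is at most $\E\la\sqrt s\,\mathcal H\ra_s\le L\beta^2N$. The entropy inequality then gives $\E\la\|\tilde R\|^2\ra_s\le L\beta^2+L/N$. Therefore
\[
\frac d{ds}\frac1N\E\log\int e^{\sqrt s\,\mathcal H}d\nu=\frac12\E\big\la\Xi(R_{1,1})-\Xi(R_{1,2})\big\ra_s\ge\frac{\Xi(Q)-\Xi(P)}2-L\beta^2(\beta+\epsilon+N^{-1/2}).
\]
Integrating over $s$ proves the claim. The theorem follows for $\beta<c/L$.
\end{proof}

In zero field, we lower the functional by changing only the first value of a path.

\begin{lem}\label{lem:drop}
Let $n\ge2$, $h=0$ and $p_1>2p_0-2$. Let $\rho$ be admissible with $P_0=0$, and suppose that $m=0$ or $P_1>0$. Then $F_\infty<\cC(\rho)$.
\end{lem}

\begin{proof}
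Let $v=(1,-1,0,\dots,0)$, $U=tvv^\T$ and $\Gamma=\nabla\Xi(U)$, with $t>0$ small. The odd terms cancel in $\Theta(U)$, so $\Theta(U)=o(t^{2p_0-2})$. On the other hand $\|\Gamma\|\ge\beta^2c_{p_0}t^{p_0-1}$.

Replacing $P_0=0$ by a small $P\ge0$ changes $S$ by
\[
\la P,(D_0-x_0P)^{-1}\ra+\frac1{x_0}\log\frac{|D_0-x_0P|}{|D_0|}\le L\|P\|^2,
\]
since the linear terms cancel. Let $c=x_0/(2L)$. Define $\pi$ and $\rho'$ by replacing $P_0$ with $U$ and with $c\Gamma$, respectively. Both are admissible for small $t$, and Lemma~\ref{lem:dual} gives
\[
2F_\infty-2\cC(\rho)\le Lc^2\|\Gamma\|^2+x_0\big(\Theta(U)-c\|\Gamma\|^2\big)=x_0\Big(\Theta(U)-\frac c2\|\Gamma\|^2\Big).
\]
This is negative for small $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:zero}]
\textit{Part (1):} Let $\nu$ be $\lambda_N^n$ conditioned on $Q_N^\epsilon$, and let $Z=\int e^{\mathcal H-N\Xi(R_{1,1})/2}d\nu$, so that $\E Z=1$. Suppose that $n^2\beta^2\xi(1)\le\frac14$. Since $|\xi(t)|\le\xi(1)t^2$ on $[-1,1]$, rotation invariance and H\"older's inequality give $\E Z^2=\int e^{N\Xi(R_{1,2})}d\nu^{\otimes2}\le\sqrt2$. By the Paley--Zygmund inequality and Gaussian concentration, $\frac1N\E\log Z\to0$. Hence
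\[
F=\tfrac12\big(\Xi(Q)+\log|Q|\big)=\cC(0)\ge F_\infty.
\]
If $p_1>2p_0-2$, the inequality is strict by Lemma~\ref{lem:drop}.

Now let $p_1\le2p_0-2$. The derivative of $S(t\rho)$ vanishes at $t=0$, and $D_0\le nI$. So Lemma~\ref{lem:convex} gives $S(\rho)-S(0)\ge\frac1{2n^2}\int\|\rho\|^2$. For all $\rho$ and $\pi$, therefore,
\begin{align*}
2\cC(\rho)+\int\cB(\rho,\pi)-2\cC(0)&=S(\rho)-S(0)+\int\big(\Theta(\pi)-\la\nabla\Xi(\pi),\rho\ra\big)\\
&\ge\int\Big(\Theta(\pi)-\frac{n^2}2\|\nabla\Xi(\pi)\|^2\Big).
\end{align*}
Let $0\le U\le Q$ and $s=\|U\|_\infty\le1$. By the Schur product theorem, each degree contributes a nonnegative amount to $\Theta(U)$, so $\Theta(U)\ge\beta^2c_{p_1}s^{p_1}$. Also $\|\nabla\Xi(U)\|\le n\beta^2\xi'(1)s^{p_0-1}$. The last integrand is thus nonnegative for small $\beta$, and Lemma~\ref{lem:dual} gives $F_\infty\ge\cC(0)$.

\textit{Part (2):} We use two known results about one copy in zero field. The free energy $F^{(1)}$ is the minimum of the scalar Crisanti--Sommers functional, and for a pure model the minimizing measure is $\delta_0$ or $x\delta_0+(1-x)\delta_q$ with $x,q\in(0,1)$ \cite{CS,Tal,ChenASS}. Every point $q'$ in the support of that measure is multi-samplable \cite{Sub}. That is, for all $n$ and $\epsilon$, the expected Gibbs probability that $n$ samples have all mutual overlaps within $\epsilon$ of $q'$ does not decay exponentially in $N$.

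With $q'=0$ and Gaussian concentration, this gives $\overline F\ge nF^{(1)}$. Let $\rho$ be $I$ times the quantile function of the minimizing measure. Then $\cC(\rho)=nF^{(1)}$, and Lemma~\ref{lem:drop} applies.
\end{proof}

\section{Symmetry of the Minimizers}\label{sec:sym}

From now on we work in the setting of Theorem~\ref{th:frsb}. Constants $L$ depend only on $\xi$ and $\eta$, and may change from line to line. Put
\[
T=1/\beta,\qquad\tau=1-u+T,\qquad K=\beta^2\xi''(1),\qquad e_\pm=(1,\pm1)/\sqrt2.
\]
Subscripts $\pm$ denote entries in the basis $e_\pm$, in which $Q=\operatorname{diag}(1+u,1-u)$. By the hypothesis on $\eta$, we can fix $\vartheta\in(0,1)$ with $\vartheta^2>\xi''(1)/(\eta^2+\xi'(1))$.

\begin{lem}\label{lem:sym}
If $\tau$ is small enough, then for all $r\ge1$ every minimizing path $\pi\in\Pi_r$ is diagonal in the basis $e_\pm$ and satisfies $D_0\le LT\cdot I$.
\end{lem}

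\begin{proof}
\textit{Step 1:} We show that
\begin{equation}\label{eq:stiff}
(D_0)_{++}\le\vartheta/\sqrt K.
\end{equation}
Let $s=(Q_0)_{++}/2\in[0,1]$. Since $0\le Q_0\le Q$, the entries of $Q_0$ in the standard basis are $s+O(\sqrt\tau)$. Hence $\Gamma_0=2\beta^2\xi'(s)e_+e_+^\T+O(\beta^2\sqrt\tau)$. By Lemma~\ref{lem:opt}(1),
\[
Q_0=D_0\big(2\beta^2\eta^2e_+e_+^\T+\Gamma_0\big)D_0.
\]
The trace of this identity gives $\beta^2\eta^2\|D_0e_+\|^2\le1$. Its $++$ entry then gives
\[
s\ge\beta^2(\eta^2+\xi'(s))(D_0)_{++}^2-L\sqrt\tau,
\]
and \eqref{eq:stiff} follows from \eqref{eq:mono}.

\textit{Step 2:} We show that the whole path is close to $Q$. Consider a step $\Delta$ as in Lemma~\ref{lem:opt}(2). The largest $\mu_i$ is at least $\Delta_{++}/(D_k)_{++}\ge\sqrt K\Delta_{++}/\vartheta$. Its square is at most
\[
\psi(0)\le\int\psi=\int\chi\le K(\tr\Delta)^2.
\]
So $\Delta_{++}\le\vartheta\tr\Delta$, and $\Delta_{++}\le L\Delta_{--}$. We sum over the steps and use $(Q-Q_m)_{++}=(D_m)_{++}\le LT$ to get $\tr(Q-Q_0)\le L\tau$. Consequently
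\begin{equation}\label{eq:flat}
(1-L\tau)K\le\beta^2\xi''(P_{jj'})\le K\qquad\text{whenever }Q_0\le P\le Q.
\end{equation}

\textit{Step 3:} Let $\ell_1\ge\ell_2$ be the eigenvalues of $\Lambda_0$. We show that
\begin{equation}\label{eq:soft}
\ell_2\ge(1-L\tau)\sqrt K.
\end{equation}
If $m=0$, this follows from Lemma~\ref{lem:opt}(3) and \eqref{eq:flat}. Otherwise let $\Delta=Q_1-Q_0$. Then
\[
\Lambda_0\Delta\Lambda_0\le\frac{(D_0-x_0\Delta)^{-1}-D_0^{-1}}{x_0}=\Gamma_1-\Gamma_0=K\Delta+O(\tau K\|\Delta\|).
\]
Take the first diagonal entry in an orthonormal eigenbasis of $\Lambda_0$. Since $K\le\vartheta^2\ell_1^2$ by \eqref{eq:stiff}, we get $\ell_1^2\Delta_{11}\le L\tau K\|\Delta\|$. Therefore
\[
\sqrt{\psi(0)}\le\tr(\Lambda_0\Delta)=\ell_1\Delta_{11}+\ell_2\Delta_{22}\le(L\tau\sqrt K+\ell_2)\|\Delta\|.
\]
For a bound in the other direction, note that $\psi$ has nonnegative Taylor coefficients, and that $\int_0^1(4-6t)t^jdt$ equals $1$ for $j=0$ and is nonpositive for $j\ge1$. By Lemma~\ref{lem:opt}(2) and \eqref{eq:flat},
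\[
\psi(0)\ge\int_0^1(4-6t)\psi\,dt=\int_0^1(4-6t)\chi\,dt\ge(1-L\tau)K\|\Delta\|^2.
\]
This proves \eqref{eq:soft}, and with it the bound on $D_0$.

\textit{Step 4:} Let $J=e_+e_-^\T+e_-e_+^\T$, which is $\operatorname{diag}(1,-1)$ in the standard basis. Write $\pi=\rho_0+\gamma J$, where $\rho_0$ is diagonal in the basis $e_\pm$ and $\gamma$ is a real step function. Put $\rho_t=\rho_0+t\gamma J$. Exchanging the copies maps $\rho_t$ to $\rho_{-t}$. So $\rho_t$ is admissible for $|t|\le1$, and $\cC(\rho_t)$ is even in $t$.

The entries $(D_0)_{++}$ and $(D_0)_{--}$ do not depend on $t$. By \eqref{eq:stiff} and \eqref{eq:soft}, for small $\tau$,
\[
\tr(D_0^{-1}JD_0^{-1}J)\ge\frac2{(D_0)_{++}(D_0)_{--}}\ge\frac{2K(1-L\tau)}\vartheta>2K.
\]
Moreover $\frac{d^2}{dt^2}\Xi(\rho_t)\le2K\gamma^2$. By Lemma~\ref{lem:convex}, $\cC(\rho_t)$ is strictly convex unless $\gamma\equiv0$. Since it is minimal at both $t=1$ and $t=-1$, we must have $\gamma\equiv0$.
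\end{proof}

\section{The Continuous Path}\label{sec:path}

We write a diagonal path as $(A(x),B(x))$. Define
\[
V(A,B)=2\xi\Big(\frac{A+B}2\Big)+2\xi\Big(\frac{A-B}2\Big)+2\eta^2A,\qquad M=V_{AA}=V_{BB},\qquad W=V_{AB}.
\]
On the rectangle $\mathcal R=[0,1+u)\times[0,1-u)$ we have $M\le\xi''(1)$ and $W\ge0$. Put
\[
D_+(t)=\int_0^1\big(1+u-\max(t,A(x))\big)dx,\qquad D_-(t)=\int_0^1\big(1-u-\max(t,B(x))\big)dx.
\]
These functions are concave, and $-D_+'$ and $-D_-'$ are the distribution functions of $A$ and $B$. For an admissible diagonal path, integrating over each step shows that
\begin{equation}\label{eq:diag}
2\cC=\beta^2\Big(V(1+u,1-u)-\int_0^1V(A,B)\,dx\Big)+\log|Q|+\sum_\pm\int_0^{1\pm u}\Big(\frac1{D_\pm(t)}-\frac1{1\pm u-t}\Big)dt.
\end{equation}
We use \eqref{eq:diag} to define $\cC$ for every nondecreasing path with values in a compact subset of $\mathcal R$.

\subsection{Construction}
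Consider the following functions of $(a,b,d)$, with $M$ and $W$ evaluated at $(a,b)$:
\[
\alpha=\frac W{d^{-2}-M},\qquad \Phi=(M+\alpha W)^{-1/2}.
\]
They are analytic near $(2,0,(\eta^2+\xi'(1))^{-1/2})$, where $d^{-2}-M$ equals $\omega:=\eta^2+\xi'(1)-\xi''(1)>0$. Note that $\alpha=0$ when $b=0$. Let $a(b)$ and $d_+(b)$ solve
\[
a'=\alpha,\qquad d_+'=\alpha\,\frac{\alpha \Phi_a+\Phi_b}{1-\alpha \Phi_d},\qquad a(0)=a_0,\qquad d_+(0)=\Big(\frac{a_0}{V_A(a_0,0)}\Big)^{1/2},
\]
with the right sides evaluated at $(a,b,d_+)$. The solution is analytic in $(a_0,b)$ near $(2,0)$. Put $d_-=\Phi(a,b,d_+)$ and $y=-d_-'$. By the chain rule,
\begin{equation}\label{eq:ode}
d_+'=-ya',\qquad Ma'+W=a'/d_+^2,\qquad Wa'+M=1/d_-^2.
\end{equation}
Since $V$ is even in $B$, we have $a'(0)=y(0)=0$. At $(a_0,b)=(2,0)$ we have $M_A=W_B=\xi'''(1)/2$, $M_{BB}=\xi''''(1)/4$ and $a''=\xi'''(1)/(2\omega)$. Hence
\[
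(d_-^{-2})''=M_Aa''+M_{BB}+2W_Ba''=\frac{\xi''''(1)}4+\frac{3\xi'''(1)^2}{4\omega}>0,
\]
because $\xi$ is not quadratic. So for $(a_0,b)$ near $(2,0)$ with $b>0$,
\begin{equation}\label{eq:y}
1/L\le y'\le L,\qquad0<a'\le Lb.
\end{equation}

We now impose the boundary conditions
\begin{equation}\label{eq:bc}
a(b_1)+Td_+(b_1)=1+u,\qquad b_1+Td_-(b_1)=1-u.
\end{equation}
At $(T,u)=(0,1)$ they are solved by $(a_0,b_1)=(2,0)$, and the Jacobian in $(a_0,b_1)$ there is the identity. So they have a locally unique analytic solution for $(T,u)$ near $(0,1)$, with $-2\le\partial_ub_1\le-\frac12$. Let $u_c=u_c(T)$ be the zero of $b_1$. Then
\[
1-u_c=Td_-(0)=T/\sqrt{\xi''(1)}+O(T^2),\qquad \tfrac12(u_c-u)\le b_1\le2(u_c-u)\ \text{ for }u\le u_c.
\]

For $u_c<u<1$ we instead set $b_1=0$ and determine $a_0$ from the first equation in \eqref{eq:bc} alone. For small $T$, the function $1-u-Td_-(0)$ is then decreasing in $u$, and it vanishes at $u_c$. Thus in both cases
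\begin{equation}\label{eq:top}
0<1-u-b_1\le Td_-(b_1),\quad\text{with equality if }b_1>0.
\end{equation}
We take $u_0$ close enough to $1$, and then $\beta_0$ large enough, for all of the above and Lemma~\ref{lem:sym} to apply.

Let $x_*=Ty(b_1)<1$. Define $\pi_*=(A_*,B_*)$ by $A_*=a(B_*)$ and
\[
B_*(x)=y^{-1}(\beta x)\ \text{ for }x\le x_*,\qquad B_*(x)=b_1\ \text{ for }x>x_*.
\]
By \eqref{eq:y}, this path has the shape stated in Theorem~\ref{th:frsb}. The distribution function of $B_*$ on $[0,b_1)$ is $Ty$. So by \eqref{eq:ode} and \eqref{eq:bc}, the functions $D_\pm^*$ of $\pi_*$ satisfy
\begin{equation}\label{eq:Dstar}
D_+^*=Td_+(0)\ \text{ on }[0,a_0],\qquad D_+^*\circ a=Td_+\ \text{ on }[0,b_1],\qquad D_-^*=Td_-\ \text{ on }[0,b_1).
\end{equation}

\subsection{Optimality}
\begin{lem}\label{lem:cert}
If $\beta_0$ is large enough, every admissible diagonal path $\rho$ satisfies
\[
2\cC(\rho)-2\cC(\pi_*)\ge\sum_\pm\int_0^{1\pm u}\frac{(D_\pm-D_\pm^*)^2}{D_\pm(D_\pm^*)^2}\,dt.
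\]
Equality holds if $\rho$ takes values in the curve $\Sigma=\{(a(b),b):0\le b\le b_1\}$.
\end{lem}

\begin{proof}
Define $f_\pm$ by $f_\pm''=(T/D_\pm^*)^2$ and $f_\pm(0)=f_\pm'(0)=0$. Put $\Psi(A,B)=f_+(A)+f_-(B)-V(A,B)$. We insert
\[
\frac1D-\frac1{D^*}=\frac{D^*-D}{(D^*)^2}+\frac{(D-D^*)^2}{D(D^*)^2}
\]
into \eqref{eq:diag}. Since $D_+^*(t)-D_+(t)=\int((A-t)_+-(A_*-t)_+)\,dx$, and likewise for $D_-$, Fubini's theorem gives
\[
2\cC(\rho)-2\cC(\pi_*)=\beta^2\int_0^1\big(\Psi(\rho)-\Psi(\pi_*)\big)dx+\sum_\pm\int_0^{1\pm u}\frac{(D_\pm-D_\pm^*)^2}{D_\pm(D_\pm^*)^2}\,dt.
\]
It remains to show that every point of $\Sigma$ minimizes $\Psi$ on $\mathcal R$.

The choice of $d_+(0)$ gives $\nabla\Psi(a_0,0)=0$. By \eqref{eq:ode} and \eqref{eq:Dstar}, $\nabla\Psi$ is constant along $\Sigma$. So it vanishes on $\Sigma$, and $\Psi$ is constant there. Next,
\[
\Psi_{AA}=f_+''-M\ge d_+(0)^{-2}-\xi''(1)\ge1/L\quad\text{on }\mathcal R.
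\]
Thus for $B\le b_1$ the minimum of $\Psi(\cdot,B)$ is at $a(B)$, which settles this range of $B$.

Let $B\ge b_1$. Since $W\ge0$, we have $\Psi_A(a(b_1),B)\le0$, while $\Psi_A\to\infty$ as $A\to1+u$. So $\Psi(\cdot,B)$ has a unique minimizer $\hat a(B)\ge a(b_1)$. It is $C^1$, with $0\le\hat a'=W/\Psi_{AA}\le L$. The function $\varphi(B)=\Psi(\hat a(B),B)$ has $\varphi'(b_1)=0$. As $f_+''$ is nondecreasing,
\[
\varphi''(B)=f_-''-M-\frac{W^2}{f_+''-M}\ge\frac{T^2}{(1-u-B)^2}-\Big(M+\frac{W^2}{d_+(b_1)^{-2}-M}\Big)\Big|_{(\hat a(B),B)}.
\]
By \eqref{eq:top}, the right side is nonnegative at $B=b_1$, and its first term has derivative at least $\beta/L$. The bracket is $L$-Lipschitz in $B$. Hence $\varphi$ is convex for large $\beta$, and $\varphi(B)\ge\varphi(b_1)$.
\end{proof}

\section{Lower Bound --- The Cost of Finitely Many Steps}\label{sec:rate}

We now finish the proof of Theorem~\ref{th:frsb}. By Lemmas~\ref{lem:opt}, \ref{lem:sym} and~\ref{lem:cert}, $F_0\ge F_r\ge\cC(\pi_*)$ for all $r\ge1$. If $u\ge u_c$, then $\pi_*$ is constant, so $F_r=\cC(\pi_*)$ for all $r$ and \eqref{eq:main} holds. In Steps 1 and 2 we assume that $u<u_c$, so that $b_1>0$.

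\textit{Step 1:} We prove the lower bound. Suppose that $g''\ge c>0$ on an interval $[0,l]$, and let $w(t)=t^2(l-t)^2$. Then $\int gw''=\int g''w\ge cl^5/30$ and $\int(w'')^2=4l^5/5$. By the Cauchy--Schwarz inequality, $\int g^2\ge c^2l^5/720$.

Take a minimizing path in $\Pi_r$, with $r\ge1$. Its function $D_-$ is affine on each of at most $r+2$ intervals that partition $[0,b_1]$. Call their lengths $l_i$. On each of them, $g=D_--D_-^*$ satisfies $g''=Ty'\ge T/L$. Also $D_-,D_-^*\le LT$ by Lemma~\ref{lem:sym} and \eqref{eq:Dstar}. Lemma~\ref{lem:cert} gives
\begin{equation}\label{eq:low}
F_r-\cC(\pi_*)\ge\frac{T^2}{LT^3}\sum_il_i^5\ge\frac{\beta\,b_1^5}{L(r+1)^4}.
\end{equation}
The case $r=0$ follows from $F_0\ge F_1$.

\textit{Step 2:} We prove the matching upper bound. Divide $[0,b_1]$ into $r+1$ cells of length $l=b_1/(r+1)$. Let $B$ be the conditional expectation of $B_*$ given its cell, under Lebesgue measure in $x$. Then $\rho=(a(B),B)$ is an admissible path in $\Pi_r$ with values in $\Sigma$. The law of $B_*$ has an atom at $b_1$ and density at most $LT$ elsewhere. So for each cell $\mathcal I$, with right endpoint $b$,
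\[
\int_{\{B_*\in\mathcal I\}}|B-B_*|\,dx\le2\int_{\{B_*\in\mathcal I\}}|b-B_*|\,dx\le LTl^2.
\]
The function $b\mapsto\max(t,b)$ is affine on all cells but at most one. Hence $|D_--D_-^*|\le LTl^2$. The function $b\mapsto\max(t,a(b))$ is $Lb_1$-Lipschitz, and its second derivative is bounded by $L$ on all cells but at most one. Hence
\[
|D_+-D_+^*|\le Lb_1Tl^2+L(r+1)Tl^3\le Lb_1Tl^2.
\]
The two differences vanish beyond $b_1$ and $a(b_1)$, respectively. Up to those points, $D_\pm$ and $D_\pm^*$ are at least $T/L$. The equality case of Lemma~\ref{lem:cert} gives
\begin{equation}\label{eq:up}
F_r-\cC(\pi_*)\le\cC(\rho)-\cC(\pi_*)\le L\beta\,(b_1+b_1^2)\,l^4\le\frac{L\beta\,b_1^5}{(r+1)^4}.
\end{equation}

\textit{Step 3:} Letting $r\to\infty$ and using \eqref{eq:ko}, we find that $F=\cC(\pi_*)$. Since $b_1$ is comparable to $(u_c-u)_+$, the bounds \eqref{eq:low} and \eqref{eq:up} prove \eqref{eq:main}.

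Finally, Lemma~\ref{lem:cert} shows that the functions $D_\pm$ of minimizing paths converge to $D_\pm^*$ in $L^2$. They are concave, so their derivatives converge almost everywhere. The laws of $A$ and $B$ therefore converge weakly to those of $A_*$ and $B_*$. For bounded monotone paths this is convergence in $L^1$, which completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{AZ} A. Auffinger and Y. Zhou. On properties of the spherical mixed vector $p$-spin model. arXiv:2007.06019.
\bibitem{BCNS} D. Belius, J. \v Cern\'y, S. Nakajima and M. Schmidt. Triviality of the geometry of mixed $p$-spin spherical Hamiltonians with external field. \emph{J. Stat. Phys.} 186, 2022.
\bibitem{BFK} D. Belius, L. Fr\"ober and J. Ko. TAP variational principle for the constrained overlap multiple spherical Sherrington--Kirkpatrick model. arXiv:2304.04031.
\bibitem{HBChen} H.-B. Chen. Free energy of spherical vector spin glasses. arXiv:2611.00710.
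\bibitem{CIM} H.-B. Chen, V. Issa and J.-C. Mourrat. The convex structure of the Crisanti--Sommers formula for multi-species spin glasses. arXiv:2612.07384.
\bibitem{ChenASS} W.-K. Chen. The Aizenman--Sims--Starr scheme and Parisi formula for mixed $p$-spin spherical models. \emph{Electron. J. Probab.} 18, 2013.
\bibitem{ChenGT} W.-K. Chen. Variational representations for the Parisi functional and the two-dimensional Guerra--Talagrand bound. arXiv:1501.06635.
\bibitem{CL} A. Crisanti and L. Leuzzi. The spherical $2+p$ spin glass model: an analytically solvable model with a glass-to-glass transition. arXiv:cond-mat/0505748.
\bibitem{CS} A. Crisanti and H.-J. Sommers. The spherical $p$-spin interaction spin glass model: the statics. \emph{Z. Phys. B} 87, 1992.
\bibitem{Fyo} Y. Fyodorov. High-dimensional random fields and random matrix theory. \emph{Markov Process. Related Fields} 21, 2015.
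\bibitem{HS} B. Huang and M. Sellke. Algorithmic threshold for multi-species spherical spin glasses. arXiv:2303.12172.
\bibitem{Ko} J. Ko. Free energy of multiple systems of spherical spin glasses with constrained overlaps. arXiv:1806.09772.
\bibitem{Ko2} J. Ko. The Crisanti--Sommers formula for spherical spin glasses with vector spins. arXiv:1911.04355.
\bibitem{Mou} J.-C. Mourrat. Nonconvex interactions in mean-field spin glass models. \emph{Probab. Math. Phys.} 2, 2021.
\bibitem{OS} R. Oppermann and M. J. Schmidt. Universality class of replica symmetry breaking, scaling behavior, and the low-temperature fixed-point order function of the Sherrington--Kirkpatrick model. \emph{Phys. Rev. E} 78, 2008.
\bibitem{PT} D. Panchenko and M. Talagrand. On the overlap in the multiple spherical SK models. \emph{Ann. Probab.} 35, 2007.
\bibitem{Sub} E. Subag. Free energy landscapes in spherical spin glasses. \emph{Duke Math. J.} 173, 2024.
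\bibitem{Tal} M. Talagrand. Free energy of the spherical mean field model. \emph{Probab. Theory Related Fields} 134, 2006.
\end{thebibliography}

\end{document}
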